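# A Short Proof of the Estimation Error Bound for Symmetric InfoNCE in Deep Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2023) bound the mutual information lost when a clustering model and a critic are trained together by the empirical symmetric InfoNCE. We prove their bound with one function class and one use of the uniform law of large numbers. Taylor's formula eliminates the learnable critic. The proof covers all their critics and all confidence levels. Our constant is proportional to the number of clusters. The original statement omits this factor, and we show that it is necessary. We also reduce their bound on the mean supervised loss to one identity, and correct one coefficient in it.

## 1 Introduction

### 1.1 Background

InfoNCE (van den Oord et al., 2018) is a lower bound of MI (Mutual Information) that can be estimated from paired samples. Zhang et al. (2023) regularize a deep clustering model with its symmetrization. Their main statistical result, Theorem 1 (stated formally as Theorem 4), says that the empirical maximizer nearly maximizes the MI. The loss is at most an approximation error, a Rademacher complexity, and a confidence term.

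### 1.2 Motivation and Goal

The proof in their Appendix B.3 estimates three function classes and treats the two views separately. It joins five deviation bounds by a union bound, and then checks the critics by a case analysis. In addition, two of its steps are invalid.

1) In a Rademacher sum, the output $g_\theta(x_i')$ is replaced by a single vector $r$, although it varies with $i$.

2) The contraction lemma is applied under a supremum over the critic, although it requires a fixed outer function. For example, one nonconstant function $u$ has complexity zero, whereas $\{\tau(u-1):0\le\tau\le1\}$ has positive complexity.

Our goal is a proof that is shorter and complete.

### 1.3 Contributions

1) We prove the estimation error bound (Theorem 1) by placing every term of the loss, for both views, in one class. A short lemma shows that learning the critic costs only a constant factor. No union bound or case analysis remains. The whole proof is Appendices B.1 and B.2.

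2) We depart from the original formal statement in one respect: our constant depends on the number of clusters $C$. Without this dependence the statement is false, and our linear dependence is optimal for the estimation error (Proposition 2).

3) We give a short proof of the other theorem in their main text, on the mean supervised loss (Theorem 2). Its coefficient $1/(2e)$ has to be $1/2$.

Section 2 reviews earlier work, and Section 3 states the results. Appendix A lists the textbook facts we use, and Appendix B contains the proofs.

## 2 Related Works

### 2.1 Generalization of Contrastive Learning

Saunshi et al. (2019), Lei et al. (2023), and Whiteley (2026) study contrastive losses on independent tuples. Li et al. (2026) allow shared negative samples, and split the error into an inner and an outer part. In these works the similarity function and the temperature are fixed. Here the critic is learned, and the negative samples are reused from the positive pairs.

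The closest work is Zhang et al. (2023) itself, and we know of no other proof of its theorem. From it we keep the three-term splitting of the error and the use of label permutations.

### 2.2 Composition with a Family of Functions

Golowich et al. (2018, Theorem 4) compose a class with all univariate Lipschitz functions, at the price of a factor $\log^{3/2}n$. The general chain rules of Maurer (2014) and Chu and Raginsky (2023) rest on majorizing measures and the Bednorz–Latała theorem, respectively.

We need none of these, because a smooth function is an integral of hinge functions. This representation is classical in the theory of shallow networks; see Breiman (1993) and Bach (2017). Lemma 1 is an elementary consequence of it and may well be folklore.

## 3 Symmetric InfoNCE and its Theoretical Analysis

### 3.1 Notations

Let $C\ge2$, let $\Delta^{C-1}$ be the probability simplex in $\mathbb R^C$, and write $[k]=\{1,\dots,k\}$ and $[v]_+=\max\{v,0\}$. Let $X'=T(X)$ be a random transformation of a data point $X$. The sample consists of i.i.d. copies $(X_i,X_i')$, $i\in[n]$, of $(X,X')$.

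For a function $f(x,x')$, the mean is $Pf$ and the sample mean is $P_nf$. With independent uniform signs $\sigma_i$, put
$$
\Sigma_n f=\frac1n\sum_{i=1}^n\sigma_if(X_i,X_i'),\qquad
\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Sigma_nf .
$$
As usual, suprema are assumed measurable, and the maximizers named below are assumed to exist.

**Definition 1 (Model).** A model is a family of $\Delta^{C-1}$-valued maps $g_\theta$, $\theta\in\Theta$, closed under permutations of the $C$ labels. Let $R$ (resp. $R'$) be the complexity $\mathfrak R$ of the first coordinates $\{g_{\theta,1}(x)\}_\theta$ (resp. $\{g_{\theta,1}(x')\}_\theta$). Set
$$
\bar R=\frac{R+R'}2,\qquad \varepsilon_{\delta,n}=\bar R+\sqrt{\frac{\log(1/\delta)}n}.
$$

### 3.2 Preliminary

Write $Z=g_\theta(X)$ and $Z'=g_\theta(X')$. For a critic $\phi:[0,1]\to\mathbb R$, the InfoNCE and its estimator are
$$
I_{\rm nce}=\mathbb E\big[\phi(Z^\top Z')-\log m(Z)\big],\qquad m(z)=\mathbb E\,e^{\phi(z^\top Z')},
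$$
$$
\widehat I_{\rm nce}=\frac1n\sum_i\big[\phi(Z_i^\top Z_i')-\log\widehat m(Z_i)\big],\qquad \widehat m(z)=\frac1n\sum_je^{\phi(z^\top Z_j')}.
$$
Exchanging the two views defines $I'_{\rm nce}$ and $\widehat I'_{\rm nce}$. For a set $\mathcal Q$ of critics, let
$$
I_{\mathcal Q}(\theta)=\sup_{\phi\in\mathcal Q}\frac{I_{\rm nce}+I_{\rm nce}'}2,\qquad
\widehat I_{\mathcal Q}(\theta)=\sup_{\phi\in\mathcal Q}\frac{\widehat I_{\rm nce}+\widehat I_{\rm nce}'}2 .
$$
Let $I(\theta)$ be the MI of $Z$ and $Z'$. Let $\theta^*$, $\theta_{\mathcal Q}$, and $\widehat\theta$ be any maximizers of $I$, $I_{\mathcal Q}$, and $\widehat I_{\mathcal Q}$, respectively.

We use only the following property of the critics.

**(S)** Every $\phi\in\mathcal Q$ is twice continuously differentiable, with $|\phi'|\le L$ and $|\phi''|\le M$.

The critics of Zhang et al. (2023) are $\phi(u)=\frac1{1-\alpha}\log\big(1+(1-\alpha)\tau(u-1)\big)$, read as $\tau(u-1)$ when $\alpha=1$. Their parameter set contains $(\alpha,\tau)=(1,l)$ and lies in the region
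$$
0\le\tau\le l,\qquad s\le\beta:=(1-\alpha)\tau\le1-d, \tag{1}
$$
where $s<0<d<1$. For every $\alpha$,
$$
\phi'(u)=\frac{\tau}{1-\beta(1-u)}, \tag{2}
$$
and the denominator is at least $d$. Hence (S) holds with $L=l/d$ and $M=l\max\{1,|s|\}/d^2$.

### 3.3 Contraction with a Learnable Outer Function

**Lemma 1.** *Let $\mathcal U$ be a class of $[0,1]$-valued functions that contains a constant $u_0$. Let $\mathcal H$ be the set of twice continuously differentiable $h:[0,1]\to\mathbb R$ with $h(u_0)=0$ and $|h'|,|h''|\le K$. Then*
$$
\mathfrak R(\{h\circ u:h\in\mathcal H,\ u\in\mathcal U\})\le4K\,\mathfrak R(\mathcal U).
$$

The proof is in Appendix B.1. In Taylor's formula, $h$ enters only through bounded coefficients of fixed hinge functions, so the supremum over $h$ disappears.

### 3.4 Theoretical Analysis

#### 3.4.1 Estimation Error and MI

**Theorem 1.** *Assume (S), and let $c_0=720(L+L^2+M)e^{2L}$. For every $\delta\in(0,1)$, with probability greater than $1-\delta$,*
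$$
I_{\mathcal Q}(\theta_{\mathcal Q})-I_{\mathcal Q}(\widehat\theta)\le c_0\Big(C\bar R+\sqrt{\tfrac{\log(1/\delta)}n}\Big)\le c_0C\,\varepsilon_{\delta,n}, \tag{3}
$$
$$
0\le I(\theta^*)-I(\widehat\theta)\le I(\theta^*)-I_{\mathcal Q}(\theta_{\mathcal Q})+c_0C\,\varepsilon_{\delta,n}. \tag{4}
$$

The proof is in Appendix B.2. These are the two inequalities of Zhang et al. (2023, Theorem 4), with $c=c_0C$.

That theorem says that $c$ depends only on the range and the Lipschitz constant of the critics. The next two propositions settle this point: $M$ can be dropped, and $C$ cannot. Neither is needed for Theorem 1.

**Proposition 1.** *If $\mathcal Q$ consists of $L$-Lipschitz critics from the region (1), then Theorem 1 also holds with $c_0=2160\,C(L+L^2)e^{2L}$.*

**Proposition 2.** *Let $\mathcal Q$ be a set of critics from the region (1) that contains $(\alpha,\tau)=(1,l)$, where $l>0$. There is $\gamma>0$, depending only on $\mathcal Q$, with the following property. For all $k\ge2$ and $\delta\in(0,1)$, each statement below holds for some sample size, data distribution, and softmax network model, with probability greater than $\delta$ and for every maximizer $\widehat\theta$.*

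*(a) $C=2k$ and $I_{\mathcal Q}(\theta_{\mathcal Q})-I_{\mathcal Q}(\widehat\theta)\ge\gamma k\,\varepsilon_{\delta,n}$.*

*(b) $C=k^2$, $I(\theta^*)<\infty$, and $I_{\mathcal Q}(\theta_{\mathcal Q})-I(\widehat\theta)\ge\gamma k\,\varepsilon_{\delta,n}$.*

The proofs are in Appendices B.3 and B.4. By (a), the factor $C$ in Eq.(3) has the optimal order. By (b), Eq.(4) also fails for every constant independent of $C$.

**Remark 1.** Zhang et al. (2023) pass through an auxiliary statement about arbitrary Lipschitz families of critics, their Theorem 3. Its proof uses both steps described in Section 1.2. We neither use nor claim it.

#### 3.4.2 Mean Supervised Loss

Fix $\theta$ and the critic $\phi(u)=\tau(u-1)$, where $\tau\ge0$. Let the label $Y$ be uniform on $[C]$. Put $\mu_y=\tau\mathbb E[Z|Y=y]$, $\widetilde\mu_y=\tau\mathbb E[Z'|Y=y]$, and
$$
\mathcal L_{\rm Raw}=-\mathbb E\log\frac{e^{Z^\top\widetilde\mu_Y}}{\sum_ye^{Z^\top\widetilde\mu_y}},\qquad
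\mathcal L_{\rm Aug}=-\mathbb E\log\frac{e^{Z'^\top\mu_Y}}{\sum_ye^{Z'^\top\mu_y}} .
$$
Let $v=\mathbb E\|\tau Z-\mu_Y\|_\infty^2$ and $v'=\mathbb E\|\tau Z'-\widetilde\mu_Y\|_\infty^2$. (The original statement prints $\mu_Y$ in $v'$, but its proof uses $\widetilde\mu_Y$.) Let $\xi=e^{\tau Z^\top\bar Z'}$, where $(\bar Z',\bar Y)$ is an independent copy of $(Z',Y)$.

**Theorem 2.** *We have*
$$
-\frac{\sqrt v+\sqrt{v'}}2-\frac12{\rm Var}(\xi)\le
\frac{\mathcal L_{\rm Raw}+\mathcal L_{\rm Aug}}2-\log C+\frac{I_{\rm nce}+I'_{\rm nce}}2
\le\frac{\sqrt v+\sqrt{v'}}2 .
$$
*For each $\tau>0$, the coefficient $1/2$ of ${\rm Var}(\xi)$ is the smallest one valid for all $C$.*

The proof is in Appendix B.5. It condenses the Jensen and Hölder arguments of Wang et al. (2022) and Zhang et al. (2023).

## Conclusion

One uniform deviation controls the estimation error of the symmetric InfoNCE. Learning a smooth critic changes it by a constant factor. The factor $C$ comes only from the inner product of a positive pair, and it cannot be removed. For the MI bound (4) alone, the best factor lies between the orders $\sqrt C$ and $C$, and we leave it open.

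# Appendix

## A Review of Rademacher Complexity

**(F1)** The complexity is monotone in the class, and a single function has complexity zero. It is unchanged if we add all averages $\int f_\omega\,\nu(d\omega)$ of members of the class, where $\nu$ is a probability measure. Moreover, $\mathfrak R(\mathcal F\pm\mathcal F')=\mathfrak R(\mathcal F)+\mathfrak R(\mathcal F')$. These facts follow from the definition. If two classes share a member $f_0$, then $\mathcal F\cup\mathcal F'\subseteq\mathcal F+\mathcal F'-f_0$, so
$$
\mathfrak R(\mathcal F\cup\mathcal F')\le\mathfrak R(\mathcal F)+\mathfrak R(\mathcal F').
$$

**(F2) Contraction** (Mohri et al., 2018, Lemma 5.7). For a fixed 1-Lipschitz function $\psi$, we have $\mathfrak R(\psi\circ\mathcal F)\le\mathfrak R(\mathcal F)$.

**(F3) Uniform law of large numbers** (Mohri et al., 2018, Theorem 3.3, rescaled). If the members of $\mathcal G$ take values in $[-K,K]$, then with probability at least $1-\delta$,
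$$
\sup_{f\in\mathcal G}(P-P_n)f\le2\mathfrak R(\mathcal G)+K\sqrt{2\log(1/\delta)/n}.
$$

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Let $\kappa_t(u)=[u-t]_+$ for $t\ge u_0$, and $\kappa_t(u)=[t-u]_+$ for $t<u_0$. Taylor's formula reads
$$
h(u)=h'(u_0)(u-u_0)+\int_0^1h''(t)\,\kappa_t(u)\,dt. \tag{5}
$$
Therefore
$$
\mathbb E\sup_{h,u}\Sigma_n(h\circ u)\le K\,\mathbb E\sup_u|\Sigma_n(u-u_0)|+K\int_0^1\mathbb E\sup_u|\Sigma_n(\kappa_t\circ u)|\,dt .
$$
Each class on the right is a fixed 1-Lipschitz image of $\mathcal U$, and it shares the member $0$ with its negative. By (F1) and (F2), each expectation is at most $2\mathfrak R(\mathcal U)$. $\square$

### B.2 Proof of Theorem 1

Adding a constant to a critic changes neither InfoNCE nor its estimator. We may thus assume $\phi(1/C)=0$, so that $|\phi|\le L$. Take $\mathcal H$ of Lemma 1 with $u_0=1/C$ and $K=(L+L^2+M)e^L$. It contains $\phi$ and $e^\phi-1$ for every $\phi\in\mathcal Q$.

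Let $\mathcal U$ consist of the functions
$$
g_\theta(x)^\top g_\theta(x'),\qquad r^\top g_\theta(x),\qquad r^\top g_\theta(x')\qquad(\theta\in\Theta,\ r\in\Delta^{C-1}).
$$
The uniform vector $r$ gives the constant $1/C$. Let $\mathcal F$ be the set of averages of members of $\mathcal H\circ\mathcal U$. The function $\psi(v)=e^{-L}\log\max\{1+v,e^{-L}\}$ is 1-Lipschitz and vanishes at $0$. Define
$$
\mathcal G=\mathcal F\cup(\psi\circ\mathcal F)\cup(-\psi\circ\mathcal F),\qquad D=\sup_{f\in\mathcal G}|(P_n-P)f| .
$$

**Step 1: $D$ controls the error.** For any $\theta$ and $\phi$,
$$
\widehat I_{\rm nce}-I_{\rm nce}=(P_n-P)\phi(Z^\top Z')-(P_n-P)\log m(Z)-\frac1n\sum_i\log\frac{\widehat m(Z_i)}{m(Z_i)} .
$$
As functions of $(X,X')$, the quantities $\phi(Z^\top Z')$, $m(Z)-1$, and $e^{\phi(r^\top Z')}-1$ all belong to $\mathcal F$. The second one is an average of $e^{\phi(r^\top Z)}-1$ over $r$. The third one gives $|\widehat m(r)-m(r)|\le D$ for all $r$ at once.

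Since $m,\widehat m\ge e^{-L}$, we have $\log m=e^L\psi(m-1)$ and $|\log\widehat m-\log m|\le e^L|\widehat m-m|$. Thus each of the three terms has absolute value at most $e^LD$. The class $\mathcal G$ is unchanged when the views are exchanged, so $|\widehat I_{\mathcal Q}-I_{\mathcal Q}|\le3e^LD$ on $\Theta$. As $\widehat\theta$ maximizes $\widehat I_{\mathcal Q}$,
$$
I_{\mathcal Q}(\theta_{\mathcal Q})-I_{\mathcal Q}(\widehat\theta)\le6e^LD. \tag{6}
$$

**Step 2: $D$ is small.** By permutation invariance and (F1), the classes $\mathcal A=\{r^\top g_\theta(x)\}$ and $\mathcal A'=\{r^\top g_\theta(x')\}$ have complexities $R$ and $R'$. We use the polarization identity
$$
aa'=\tfrac14(a+a')^2-\tfrac14(a-a')^2 .
$$
Since $v^2/4$ is 1-Lipschitz on $[-2,2]$, the products of a member of $\mathcal A$ and a member of $\mathcal A'$ have complexity at most $2(R+R')$. Both $g_\theta(x)^\top g_\theta(x')$ and the shared constant $1/C$ are sums of $C$ such products. Hence
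$$
\mathfrak R(\mathcal U)\le(2C+1)(R+R')\le5C\bar R .
$$
Now (F1), (F2), and Lemma 1 give
$$
\mathfrak R(\mathcal G)\le3\mathfrak R(\mathcal F)\le12K\,\mathfrak R(\mathcal U)\le60KC\bar R .
$$
The class $\mathcal G$ equals $-\mathcal G$ and is bounded by $K$. By (F3), with probability at least $1-\delta^2>1-\delta$,
$$
D\le120KC\bar R+2K\sqrt{\log(1/\delta)/n}.
$$
Together with Eq.(6), this proves Eq.(3).

Finally, $e^{\phi(z^\top z')}/m(z)$ is a probability density with respect to the product of the laws of $Z$ and $Z'$. Gibbs' inequality therefore gives the well-known bound $I_{\rm nce}\le I(\theta)$ (Poole et al., 2019), and likewise $I'_{\rm nce}\le I(\theta)$. So $I_{\mathcal Q}(\widehat\theta)\le I(\widehat\theta)\le I(\theta^*)$, and Eq.(4) follows from Eq.(3). $\square$

### B.3 Proof of Proposition 1

Normalize the critics as above, and let $K_0=(L+L^2)e^L$. Appendix B.2 needs only the functions $h=\pm\phi$ and $h=\pm(e^\phi-1)$, which satisfy $|h|,|h'|\le K_0$. It thus suffices to prove the bound of Lemma 1 for this family with $K=3CK_0$.

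By Eq.(2), $\phi'=\tau/A$, where $A$ is affine and positive on $[0,1]$. So $\phi'$ is monotone with values in $[0,L]$, and $|\phi''(t)|=\phi'(t)|A'|/A(t)\le L/\min\{t,1-t\}$. Hence
$$
\int_0^1|h''|\le K_0,\qquad |h''(t)|\le\frac{K_0}{\min\{t,1-t\}} .
$$
Put $\rho=1/(2C)$ and split Eq.(5) into three parts.

- The linear term contributes at most $2K_0\mathfrak R(\mathcal U)$, as in Appendix B.1.
- For $|t-u_0|<\rho$ we have $|h''(t)|\le K_0/\rho$. This range contributes at most $4K_0\mathfrak R(\mathcal U)$ in the same way.
- For the remaining $t$, put $\lambda=\rho/(t-u_0)\in[-1,1]$. Then $\kappa_t(u)=\rho^{-1}|t-u_0|\,[\lambda(u-u_0)-\rho]_+$. By (F1) and (F2), this range contributes at most
$$
\frac{K_0}\rho\,\mathbb E\sup_{|\lambda|\le1,\,u\in\mathcal U}\big|\Sigma_n[\lambda(u-u_0)-\rho]_+\big|\le8CK_0\,\mathfrak R(\mathcal U).
$$

The total is at most $12CK_0\mathfrak R(\mathcal U)$. $\square$

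### B.4 Proof of Proposition 2

We build a model that can memorize the sample, although each label is confined to a small part of the data.

**The model.** Let $j=2$ in (a) and $j=k$ in (b), and index the labels by $[k]\times[j]$. Let $X=(U,V,S)$ be uniform on $[k]\times[j]\times[N]$, and let $X'=(U,V,-S)$. For $F\subseteq[N]$, define a labeling $y_F$ as follows.

- If $S\in F$, both $X$ and $X'$ receive the label $(U,V)$.
- Otherwise $X$ receives $(U,1)$, while $X'$ receives $(U,2)$ in (a) and $(1,V)$ in (b).

Let $g_F^\eta=\eta\,e_{y_F}+(1-\eta)\mathbf 1/C$, where $e_y$ is a one-hot vector. Put $L=l/d$ and $\eta_0^2=l/(8L)$. The model consists of $g_{[N]}^{\eta_0}$, all $g_F^{1/2}$ with $|F|\le n$, and their label permutations. These are finitely many strictly positive maps on a finite set, so a wide enough softmax network realizes them.

Two outputs of $g_F^\eta$, with labels $y$ and $y'$, have inner product $\eta^2\,\mathbb I[y=y']+(1-\eta^2)/C$. Up to a constant, a critic therefore acts as $\lambda\,\mathbb I[y=y']$ with $0\le\lambda\le L\eta^2$. The critic $(1,l)$ gives $\lambda=l\eta^2$.

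**The complexity is small.** In each view, a given label is used only inside one event $\{U=u\}$ or $\{V=v\}$ of probability $1/k$. Thus
$$
R,R'\le\tfrac12\,\mathbb E\max_uP_n(U=u).
$$
The right side does not depend on $N$ and tends to $1/(2k)$ as $n\to\infty$. Fix $n$ so large that $\varepsilon_{\delta,n}\le1/k$ for all $N$, and $1-C^{1-n}>\delta$.

**The maximizer memorizes.** Suppose a map labels both views of every sample point by $(U_i,V_i)$. Its empirical objective is then
$$
-\frac1n\sum_i\log\big(p_i+(1-p_i)e^{-\lambda}\big), \tag{7}
$$
where $p_i$ is the sample frequency of $(U_i,V_i)$. With probability $1-C^{1-n}$ these labels are not all equal, and then Eq.(7) is strictly increasing in $\lambda$.

The map $g_{[N]}^{\eta_0}$ has $\lambda\le l/8$. The map $g_F^{1/2}$ with $F=\{S_1,\dots,S_n\}$ attains $\lambda=l/4$. So every maximizer is, up to a permutation, some $g_F^{1/2}$ with $|F|\le n$.

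**The gap is large.** The population objective of $g_{[N]}^{\eta_0}$ is Eq.(7) with $p_i=1/C\le1/2$. Hence
$$
I_{\mathcal Q}(\theta_{\mathcal Q})\ge-\log\frac{1+e^{-l\eta_0^2}}2=:2\gamma>0 .
$$
In (a), the two labels given by $\widehat\theta$ agree with probability at most $n/N$, so $I_{\mathcal Q}(\widehat\theta)\le Ln/N$.

In (b), their joint law is within total variation $n/N$ of that of the independent pair $(U,1)$, $(1,V)$. The MI on a fixed finite alphabet is bounded and continuous, so $I(\widehat\theta)\to0$ as $N\to\infty$, uniformly in $F$.

For large $N$, the gap is thus at least $\gamma\ge\gamma k\,\varepsilon_{\delta,n}$ in both cases. $\square$

### B.5 Proof of Theorem 2

Since $Y$ is uniform, the definitions give the identity
$$
\mathcal L_{\rm Raw}-\log C+I_{\rm nce}=\mathbb E\big[Z^\top(\tau Z'-\widetilde\mu_Y)\big]-\mathbb E\log\frac{\mathbb E[\xi|Z]}{\mathbb E[e^{Z^\top\widetilde\mu_{\bar Y}}|Z]} . \tag{8}
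$$
The first term has absolute value at most $\sqrt{v'}$, because $\|Z\|_1=1$. Since $Z^\top\widetilde\mu_{\bar Y}=\mathbb E[\log\xi|Z,\bar Y]$, Jensen's inequality gives
$$
\mathbb E[\log\xi|Z]\le\log\mathbb E[e^{Z^\top\widetilde\mu_{\bar Y}}|Z]\le\log\mathbb E[\xi|Z]\le\mathbb E[\log\xi|Z]+\tfrac12{\rm Var}(\xi|Z).
$$
The last step uses $\xi\ge1$ and the convexity of $\log x+x^2/2$ on $[1,\infty)$. The subtracted term of Eq.(8) therefore lies in $[0,{\rm Var}(\xi)/2]$. Averaging with the same bound for the exchanged views proves the inequalities.

For sharpness, let $C=2k$ and $x=\tau/k$. Let $p$ and $p'$ be the uniform vectors on the two halves of $[C]$. Let $(Z,Z')$ be $(p,p')$ or $(p',p)$ with equal probability, independently of $Y$. Then $\mathcal L_{\rm Raw}=\mathcal L_{\rm Aug}=\log C$ and
$$
\sqrt v=\sqrt{v'}=\frac x2,\qquad I_{\rm nce}=I'_{\rm nce}=-\frac x2-\log\cosh\frac x2,\qquad{\rm Var}(\xi)=\frac{(e^x-1)^2}4 .
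$$
Any valid coefficient is thus at least $4\log\cosh(x/2)/(e^x-1)^2$, which tends to $1/2$ as $k\to\infty$. By continuity, this remains true if the outputs must be strictly positive. $\square$
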